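# THE EXACT LIMITS OF MISALIGNED PRINCIPAL COMPONENTS ANALYSIS WITH BOUNDED SHIFTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tibau-Puig, Wiesel, Nadakuditi and Hero expressed the phase transition of Principal Component Analysis (PCA) on circularly shifted data through the signal autocorrelation and the histogram of the shifts. We determine how far any estimator can improve on it. We work in their rank-1 Gaussian model, with dimension proportional to sample size, i.i.d. shifts from a fixed finite set, and a continuous limiting power spectrum. Over the signals with a given autocorrelation, we obtain variational formulas for the exact minimax threshold and, outside a countable set of aspect ratios, for the exact minimax squared correlation. We also give a polynomial-time spectral method that achieves positive correlation above an explicit threshold, which is strictly below that of PCA whenever two different shifts can occur. Below this threshold, low-degree polynomials cannot reliably detect a signal with random phases. The explicit threshold is optimal among all estimators for two equally likely shifts, and for small aspect ratios. For sufficiently many equally likely shifts it is not optimal, and the best accuracy has a jump.

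## 1. INTRODUCTION

When copies of a waveform are recorded with unknown delays, their energy spreads over several eigenvectors of the covariance, and PCA needs a higher signal-to-noise ratio (SNR). This loss was quantified in [1] by means of the spiked covariance model [2]. At aspect ratio $c$, the transition moves from $\sqrt c$ to $\sqrt c/\gamma$, where $\gamma\le1$ depends only on the autocorrelation of the signal and the histogram of the delays. The same paper proposed Misaligned PCA (MisPCA) and an alternating approximation, A-MisPCA. Its theory treats one fixed alignment at a time, so it does not say what the best procedure can achieve.

Without shifts, the PCA threshold is optimal for a uniformly random signal [3]. Shifted data have mostly been studied with the shifts ranging over the whole circle. Abbe et al. [4] found the order of the sample complexity in fixed dimension, and Aizenbud, Landa and Shkolnisky [5] gave consistent estimators for random amplitudes. Romanov, Bendory and Ordentlich [6] found a transition, for constant amplitudes and a white Gaussian signal, at an SNR logarithmic in the dimension. To our knowledge, neither the optimal threshold nor the optimal accuracy was known for bounded shifts at constant SNR.

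Our contribution has two parts. The first computes both quantities. We start from the formula of Chen, Mourrat and Xia [7] for the mutual information in finite-rank models; see [8, 9, 10] for its predecessors and [11] for priors on compact groups. That formula does not by itself give the correlation attainable with the waveform. We extract it using an additional sample, in the spirit of [12], and the Fourier structure of the shifts.

The second part concerns efficient methods. We replace $\gamma^2$ by a larger eigenvalue $\Gamma$, attain the threshold $\sqrt{c/\Gamma}$ by a spectral method, and prove a matching low-degree bound by the approach of [13]. We then identify regimes in which this threshold is, and is not, optimal among all estimators. The method follows the principle of the Bethe Hessian and of linearized message passing [14, 15, 16]. Its analysis uses the matrix concentration theory of [17] and the Fock space construction behind Lehner's formula [18].

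Section 2 fixes the model and Section 3 defines the estimators. The theorems are in Section 4, examples in Section 5, and open questions in Section 6. The proofs are in the Appendix.

We write $\lambda_1$ and $v_1$ for the leading eigenvalue and unit eigenvector, $e_d$ for a coordinate vector, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. For a $2\pi$-periodic function $g$, $\int g$ is its average over a period, $\|g\|_2^2=\int g^2$, and $\widehat g_k=\int g(\omega)\cos k\omega$. For a random array $V$, $\mathrm{kl}[V]$ is the Kullback–Leibler (KL) divergence of the law of $V+Z$ from that of $Z$, where $Z$ is independent standard Gaussian noise.

## 2. PROBLEM FORMULATION

The data are the columns of $X=[x_1,\dots,x_n]$, with

$$x_i=a_iC_{d_i}h+z_i\in\mathbb R^p. \tag{1}$$

Here $\|h\|=1$, $C_d$ is the circular shift by $d$, $z_i\sim N(0,I_p)$ and $a_i\sim N(0,\theta)$, so that $\theta$ is the SNR. The shifts $d_i$ have law $s$ on $\{0,\dots,D-1\}$, where $D=d_{\max}+1$. All these variables are independent. We keep $\theta$, $D$ and $s$ fixed, and let $n\to\infty$ with $p/n\to c\in(0,\infty)$.

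The autocorrelation matrix $[R_h]_{kl}=h^TC_{k-l}h$ is circulant. Its eigenvalue at frequency $\omega_j=2\pi j/p$ is $f_j=|\sum_kh[k]e^{-\mathrm ik\omega_j}|^2$. For each $p$ we fix one such matrix $R$, and we assume that

$$\max_j|f_j-f(\omega_j)|\to0$$

for a continuous, even, periodic $f\ge0$. Necessarily $\int f=1$.

The PCA threshold of [1, Theorem 4.1] is then

$$\theta_{\rm PCA}=\sqrt c/\gamma,\qquad \gamma=\lambda_1\Big(\big[\sqrt{s_ds_e}\,\widehat f_{d-e}\big]_{0\le d,e<D}\Big).$$

It is the same for all signals in the class $\mathcal H=\{h:R_h=R\}$. The corresponding benchmark is the minimax accuracy

$$A_n=\sup_{\hat h}\ \inf_{h\in\mathcal H}E\langle\hat h,h\rangle^2. \tag{2}$$

The estimators in (2) have unit norm, may be randomized, and may use $R$, $s$ and $\theta$.

## 3. ALGORITHMS

The orthogonal circulant matrices, or all-pass filters, form a compact group that commutes with the shifts, preserves the noise, and acts transitively on $\mathcal H$. Its Haar measure induces the *random-phase prior* on $\mathcal H$, under which the Fourier phases are uniform and independent, subject to $h$ being real.

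Under this prior the Bayes estimator is $\hat h_B=v_1(M_0)$, where $M_0=E[hh^T\mid X]$. If $U$ is a Haar-distributed filter, then $U^T\hat h_B(UX)$ has the Bayes accuracy at every $h\in\mathcal H$. This is the Hunt–Stein argument, and it gives

$$A_n=E\lambda_1(M_0). \tag{3}$$

An estimator satisfying $\hat h(UX)=\pm U\hat h(X)$ has constant accuracy on $\mathcal H$, so $A_n$ bounds its accuracy at *each individual signal*. This applies to PCA, to exact MisPCA, and to A-MisPCA started from PCA.

The matrix $M_0$ is a high-dimensional integral. We propose a tractable alternative, filtered shift-averaged PCA (FS-PCA). It takes a continuous even filter $g\ge0$ and a probability vector $b$ on $\{0,\dots,D-1\}$. Let $F$ be the circulant matrix with eigenvalues $g(\omega_j)$, and put

$$G=F(I+F)^{-1},\qquad B_{de}=\sqrt{b_db_e}\,\operatorname{tr}(FC_{d-e})/n,\qquad S=XX^T/n.$$

The method computes

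$$S_{g,b}=G^{1/2}\Big(\sum_{d,e}\sqrt{b_db_e}\,[(I+B)^{-1}]_{de}\,C_d^TSC_e\Big)G^{1/2}. \tag{4}$$

It returns the statistic $\lambda^{\rm FS}=\lambda_1(S_{g,b})$ and the unit vector $h^{\rm FS}\propto G^{1/2}v_1(S_{g,b})$.

The *adaptive* version needs no knowledge of $f$, $s$ or $\theta$. It fixes a sequence of pairs $(g,b)$ that is dense in the uniform norm. Among the first $m_n$ pairs it keeps the one with the largest statistic, where $m_n\to\infty$ sufficiently slowly. Both versions run in polynomial time.

## 4. PHASE TRANSITIONS OF THE MISALIGNED MODEL

The assumptions of Section 2 hold throughout. We first define the quantities that enter the main result.

Let $\mathcal Q$ be the set of even, periodic, measurable functions $q$ with values in $[0,1]$, identified when equal almost everywhere. One may read $q(\omega)$ as the fraction of the signal energy recovered at frequency $\omega$. Set $T(q)=[\widehat{(fq)}_{d-e}]_{0\le d,e<D}$.

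For a $D\times D$ matrix $Q\succeq0$, let

$$K(Q)=\mathrm{kl}[a_1Q^{1/2}e_{d_1}]=\mathrm{KL}\Big(\sum_ds_d\,N\big(0,I+\theta Q^{1/2}e_de_d^TQ^{1/2}\big)\,\Big\|\,N(0,I)\Big).$$

With $\xi$ uniform on the unit circle in $\mathbb R^2$, let

$$\phi(t)=\mathrm{kl}[\sqrt{2t}\,\xi],\qquad \iota(x)=\tfrac12\sup_{t\ge0}\{xt-\phi(t)\}.$$

Consider the problem

$$\max_{q\in\mathcal Q}\Big\{K(T(q))-c\int\iota(q)\Big\}. \tag{5}$$

Let $\mathcal A$ be the largest value of $\int fq$ among its maximizers, and define

$$c_*(\theta)=\sup_{q\in\mathcal Q,\ q\ne0}\frac{K(T(q))}{\int\iota(q)}. \tag{6}$$

**Theorem 4.1.**

*(a) We have $\limsup A_n\le\mathcal A$. For given $f$, $s$ and $\theta$, we have $A_n\to\mathcal A$ for all $c$ outside a countable set.*

*(b) The equation $c_*(\theta)=c$ has a unique solution $\theta_{\rm opt}$. If $\theta<\theta_{\rm opt}$, then $A_n\to0$. If $\theta>\theta_{\rm opt}$, then $\liminf A_n>0$.*

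*Both parts remain true if $\langle\hat h,h\rangle^2$ is replaced in (2) by $\max_{|k|<D}\langle\hat h,C_kh\rangle^2$.*

The proof is in Appendix A.2. For the efficient threshold, let $w_k=\sum_ds_ds_{d+k}$ be the law of the difference of two shifts, and set

$$\Gamma=\lambda_1\Big(\big[\sqrt{w_kw_l}\,\widehat{(f^2)}_{k-l}\big]_{|k|,|l|<D}\Big),\qquad \theta_{\rm FS}=\sqrt{c/\Gamma}. \tag{7}$$

Thus $\Gamma$ is the gain $\gamma$ of [1] with $R_h$ replaced by $R_h^2$, and with the shifts replaced by their pairwise differences.

**Theorem 4.2.**

*(a) Run FS-PCA with $(g,b)=(f/\sqrt{c\Gamma},s)$, or run its adaptive version. On pure noise, $\lambda^{\rm FS}\le1+o_P(1)$. If $\theta>\theta_{\rm FS}$, there is $\delta>0$ such that, with probability tending to one uniformly over $h\in\mathcal H$,*

$$\lambda^{\rm FS}\ge1+\delta\qquad\text{and}\qquad\max_{|k|<D}\langle h^{\rm FS},C_kh\rangle^2\ge\delta.$$

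*(b) If $\theta<\theta_{\rm FS}$, there are $\delta>0$ and $C<\infty$ such that every polynomial $\pi(X)$ of degree at most $\delta n$ satisfies*

$$|E_1\pi-E_0\pi|\le C\sqrt{\operatorname{Var}_0\pi}.$$

*Here the index $0$ refers to pure noise, and the index $1$ to model (1) with the random-phase prior.*

The proof is in Appendix A.3. Part (b) is the usual low-degree evidence that detection is computationally hard. It is not a lower bound for all polynomial-time algorithms. The last theorem, proved in Appendix A.4, compares the three thresholds.

**Theorem 4.3.**

*(a) We have $\theta_{\rm opt}\le\theta_{\rm FS}\le\theta_{\rm PCA}$. The second inequality is strict if $s$ has at least two atoms.*

*(b) We have $\theta_{\rm opt}=\theta_{\rm FS}$ if $cD\le1/9$. The same holds for every $c$ if $s$ is uniform on two points.*

*(c) Let $s$ be uniform on $\{0,\dots,D-1\}$. For every $f$ and $c$, we have $\theta_{\rm opt}<\theta_{\rm FS}$ once $D$ is large enough. For $f\equiv1$ and every $D\ge18$, this holds once $c$ is large enough.*

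*(d) If $\theta_{\rm opt}<\theta<\theta_{\rm FS}$, then $\mathcal A\ge\theta^{-1}\min\{1/3,\ \theta_{\rm FS}^2/\theta^2-1\}$. Hence $\mathcal A$ jumps at $\theta_{\rm opt}$ whenever $\theta_{\rm opt}<\theta_{\rm FS}$.*

In the cases of part (b), searching over the $D^n$ alignments cannot lower the threshold reached by one eigenvector of (4).

## 5. EXAMPLES

The values below are limits as $p\to\infty$, obtained from the theorems. The shifts are uniform.

### 5.1. Rectangular pulses

Let $h$ be a pulse of fixed width $W$. For $W=D=2$ we have $f=1+\cos\omega$, $\gamma=3/4$ and $\Gamma=(19+\sqrt{281})/32$. At every aspect ratio, therefore,

$$\theta_{\rm PCA}=\tfrac43\sqrt c,\qquad \theta_{\rm opt}=\theta_{\rm FS}=\sqrt{32c/(19+\sqrt{281})}\approx0.946\sqrt c.$$

For general $W$ and $D$, Appendix A.5 shows that

$$\gamma\le\frac WD,\qquad \frac{W^2}{2\sqrt{D^2+W^2}}\le\Gamma\le\frac{W^2}D. \tag{8}$$

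Take $c=1$ and $d_{\max}=100$, as in Figure 1 of [1]. For $W=10$ we get $\theta_{\rm PCA}\ge10.1$ and $\theta_{\rm FS}\le1.43$. For $W=67$ we get $\theta_{\rm PCA}\ge1.5$ and $\theta_{\rm FS}\le0.24$. In the latter case filtering permits recovery well inside the range $\theta\le\sqrt c$, where PCA fails even with the true alignment.

Our lower bounds concern the whole class $\mathcal H$. A method that assumes the signal to be localized in time may do better on the pulse itself.

### 5.2. Flat spectra

For $f\equiv1$ we have $\gamma=\Gamma=1/D$. With $c=1$ and $D=1000$,

$$\theta_{\rm opt}<20,\qquad\theta_{\rm FS}\approx31.6,\qquad\theta_{\rm PCA}=1000.$$

For the first bound, take $\theta=20$ and $q\equiv0.95$. Inequalities (12) and (13) below give $K(T(q))>1.09$ and $\iota(0.95)<1.03$.

## 6. CONCLUSIONS

For bounded i.i.d. shifts and a continuous limiting spectrum, formulas (5) and (6) give the full extent to which the estimation guarantees of [1] can be improved over a class of signals with fixed autocorrelation. A spectral method reaches the low-degree threshold, which is also the statistical threshold in the cases of Theorem 4.3(b). We have not shown that an efficient method attains the accuracy $\mathcal A$. The smallest number of consecutive, equally likely shifts for which the two thresholds can differ lies between 3 and 18, and its value is open.

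## A. APPENDIX

We write $X=\Theta+Z$ for the split into signal and noise, $\tilde s(\omega)=\sum_ds_de^{-\mathrm id\omega}$, and $\kappa=\int f^2$. Constants $C$ do not depend on $n$.

### A.1. Preliminary bounds

*Gaussian channels.* Let $V$ have finite moments of all orders, and let $y=\sqrt rV+Z$. Then [19, 20]

$$\frac d{dr}\mathrm{kl}[\sqrt rV]=\tfrac12E\|E[V|y]\|^2,\qquad \frac d{dr}E\|E[V|y]\|^2=E\|\operatorname{Cov}(V|y)\|_F^2. \tag{9}$$

If $V$ is centered with covariance $\Sigma$, then

$$\mathrm{kl}[V]=\tfrac12\big(\operatorname{tr}\Sigma-\log\det(I+\Sigma)\big)+\mathrm{KL}\big(\operatorname{Law}(V+Z)\,\|\,N(0,I+\Sigma)\big). \tag{10}$$

Along the segment $V_u=V+u(V'-V)$, the derivative of $\mathrm{kl}[V_u]$ is $E\langle V'-V,E[V_u|V_u+Z]\rangle$. Consequently,

$$|\mathrm{kl}[V]-\mathrm{kl}[V']|^2\le E\|V-V'\|^2\,\max\{E\|V\|^2,E\|V'\|^2\}. \tag{11}$$

*The function $\iota$.* The posterior covariance of $\xi$ is a Hessian of the function

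$$z\mapsto\log I_0(\|z\|)=\sum_k\log(1+\|z\|^2/j_k^2).$$

Here $I_0$ is the modified Bessel function and the $j_k$ are the positive zeros of $J_0$, which satisfy $\sum_kj_k^{-2}=1/4$. The $k$th term has Hessian at most $2j_k^{-2}I$, so the covariance is at most $I/2$.

By (9), $\phi''=2E\operatorname{tr}\operatorname{Cov}^2\le E\operatorname{tr}\operatorname{Cov}=1-\phi'$. Since $\phi(0)=\phi'(0)=0$, this gives $\phi(t)\le t-1+e^{-t}$. By (10), $\phi(t)\ge t-\log(1+t)$. Taking conjugates, we obtain

$$\frac{x^2}4+\frac{x^3}{12}\le\frac{x+(1-x)\log(1-x)}2\le\iota(x)\le\frac{-x-\log(1-x)}2. \tag{12}$$

*The function $K$.* For $q\in\mathcal Q$, put

$$t=\theta\int fq,\qquad u_d=\sqrt\theta\,T(q)^{1/2}e_d,\qquad\Sigma=\sum_ds_du_du_d^T.$$

Then $\|u_d\|^2=t$. Each component $N(0,I+u_du_d^T)$ of the mixture defining $K(T(q))$ has divergence $\frac12(t-\log(1+t))$ from $N(0,I)$. Mixing subtracts the mutual information with the label $d$. Hence

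$$\tfrac12(t-\log(1+t))-\log D\le K(T(q))\le t^2/4. \tag{13}$$

*The gain $\Gamma$.* The matrix in (7) is the Gram matrix of the functions $\sqrt{w_k}f(\omega)e^{\mathrm ik\omega}$. So $\Gamma$ is the top eigenvalue of the integral operator with kernel $f(\omega)|\tilde s(\omega-\omega')|^2f(\omega')$, and

$$\operatorname{tr}\Sigma^2=\theta^2\sum_kw_k\widehat{(fq)}_k^{\,2}\le\theta^2\Gamma\|q\|_2^2. \tag{14}$$

The kernel is continuous, nonnegative, and invariant under $(\omega,\omega')\mapsto(-\omega,-\omega')$. It therefore has a continuous, nonnegative, even top eigenfunction. After scaling, this is a nonzero $q_0\in\mathcal Q$ for which (14) is an equality.

The central diagonal entry of (7), and the bound $w_k\le w_0$, give

$$\kappa/D\le w_0\kappa\le\Gamma\le w_0\|f\|_\infty^2. \tag{15}$$

Finally, insert $q=\varepsilon q_0$ in (6), use (10) and (12), and let $\varepsilon\to0$. This gives the lower bound in

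$$\theta^2\Gamma\le c_*(\theta)\le\theta^2\kappa. \tag{16}$$

The upper bound follows from (12), (13) and $t^2\le\theta^2\kappa\|q\|_2^2$.

### A.2. Proof of Theorem 4.1

Give $h$ the random-phase prior, and introduce a side observation $y=\sqrt{\varepsilon p}\,h+z$ with independent standard Gaussian noise. Let $\Lambda(n,\varepsilon)$ be the divergence of the law of $(x_1,\dots,x_n,y)$ from pure noise.

**Step 1: the limiting divergence.** We show that, if $n/p\to\alpha>0$,

$$\frac{\Lambda(n,\varepsilon)}p\to\Phi(\alpha,\varepsilon):=\sup_{q\in\mathcal Q}\Big\{\alpha K(T(q))+\frac\varepsilon2\int fq-\int\iota(q)\Big\}. \tag{17}$$

For a function $\psi$ on positive semidefinite matrices, write $\psi^*(Q)=\sup_{H\succeq0}\{\frac12\langle Q,H\rangle-\psi(H)\}$. We use the following order-two case of [7, Theorem 1.1 and Remark 1.2], with its parameters rescaled.

> Let $Y$ be a random $N\times r$ matrix with $\|Y\|_F^2\le CN$, and let $J$ be a fixed $r\times r$ matrix. Let $NF_N(\nu,H)$ be the log-likelihood ratio, against pure noise, of the observations $\sqrt{\nu/N}\,YJY^T+Z_1$ and $YH^{1/2}+Z_2$, where $Z_1,Z_2$ have independent standard Gaussian entries. Suppose that $EF_N(0,\cdot)$ converges pointwise to a $C^1$ function $\psi$, and that $E\sup|F_N-EF_N|^2\to0$ on every compact set. Then, locally uniformly,
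> $$EF_N(\nu,H)\to\sup_{Q\succeq0}\Big\{\frac\nu2\operatorname{tr}(J^TQJQ)+\frac12\langle Q,H\rangle-\psi^*(Q)\Big\}.$$

Each $EF_N$ is also convex and $C^1$, with positive semidefinite gradient in $H$ [7, Lemmas 2.1 and 2.3].

First clip the amplitudes $a_i$ at a fixed level, both in the data and in the definition of $K$. By (11), the resulting changes in $\Lambda/p$ and in $K(T(q))$ vanish as the level grows, uniformly in $n$ and $q$. It therefore suffices to prove (17) for clipped amplitudes.

Let $U=\sqrt p\,[C_0h,\dots,C_{D-1}h]$, and let $V$ be the $n\times D$ matrix with rows $a_ie_{d_i}^T$. Then $\Theta=UV^T/\sqrt p$. Take

$$N=p+n,\qquad Y=\begin{pmatrix}U&0\\0&V\end{pmatrix},\qquad J=\begin{pmatrix}0&I_D\\0&0\end{pmatrix},\qquad\nu=\frac Np,\qquad H=\begin{pmatrix}\varepsilon e_0e_0^T&0\\0&0\end{pmatrix}.$$

The observations then consist of $(X,y)$ and independent noise, so $NEF_N=\Lambda(n,\varepsilon)$.

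We check the concentration hypothesis. In the real Fourier basis of $\mathbb R^p$, the entries of $Y$ are bounded, and its rows form independent groups of size at most two. On compact parameter sets, changing one group changes $NF_N$ by $O(1)$, and $NF_N$ is $O(\sqrt N)$-Lipschitz in the noise. The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}F_N=O(1/N)$. Moreover, $F_N$ is Lipschitz in $(\sqrt\nu,H^{1/2})$ with constant $O(1+(\|Z_1\|_{\rm op}+\|Z_2\|_F)/\sqrt N)$, which is bounded in $L^2$. A finite net now gives uniform concentration.

Next we compute $\psi$. For a $D\times D$ matrix $Q\succeq0$, set $\tilde Q(\omega)=\sum_{d,e}Q_{de}\cos((d-e)\omega)\ge0$. The channel with input $UQ^{1/2}$ splits into independent channels, one for each pair of frequencies $\pm\omega_j$, and that pair contributes $\phi(f_j\tilde Q(\omega_j))$. The frequencies $0$ and $\pi$ contribute $O(1)$. Therefore

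$$\frac{\mathrm{kl}[UQ^{1/2}]}p\to\Psi(Q):=\frac12\int\phi(f\tilde Q)=\max_{q\in\mathcal Q}\Big\{\frac12\langle T(q),Q\rangle-\int\iota(q)\Big\}, \tag{18}$$

with the maximum attained at $q=\phi'(f\tilde Q)$. Thus $\psi(H)=(\Psi(H_{11})+\alpha K(H_{22}))/(1+\alpha)$, which is $C^1$.

The quoted theorem applies, with $\operatorname{tr}(J^TQJQ)=\langle Q_{11},Q_{22}\rangle$. Since $\psi$ depends only on diagonal blocks, deleting the off-diagonal blocks of $Q$ cannot increase $\psi^*(Q)$. We may thus take $Q=\operatorname{diag}(Q_1,\alpha Q_2)/(1+\alpha)$, and we obtain

$$\lim\frac\Lambda p=\sup_{Q_1,Q_2\succeq0}\Big\{\frac12\langle Q_1,\alpha Q_2+\varepsilon e_0e_0^T\rangle-\Psi^*(Q_1)-\alpha K^*(Q_2)\Big\}.$$

Both $\Psi$ and $K$ are convex with positive semidefinite gradients, so $\Psi^{**}=\Psi$ and $K^{**}=K$. Maximizing over $Q_1$ gives $\Psi(\alpha Q_2+\varepsilon e_0e_0^T)-\alpha K^*(Q_2)$. Inserting (18) and maximizing over $Q_2$ proves (17).

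**Step 2: accuracy with side information.** Put $\alpha=1/c$. The set $\mathcal Q$ is weakly compact in $L^2$. The maps $q\mapsto T(q)$ and $q\mapsto\int fq$ are weakly continuous, and $q\mapsto\int\iota(q)$ is convex and lower semicontinuous. So the suprema defining $\Phi$ and $\mathcal A$ are attained. Every weak limit of maximizers as $\varepsilon\downarrow0$ is a maximizer at $\varepsilon=0$. It follows that the right derivative of $\Phi(\alpha,\cdot)$ at zero is $\mathcal A/2$.

Let $m_\varepsilon=E[h|X,y]$ and $M_\varepsilon=E[hh^T|X,y]$. Let $\bar E$ denote expectation with $\varepsilon$ also averaged uniformly over $[0,\varepsilon_0]$. Integrating (9), conditionally on $X$, gives

$$\bar E\|m_\varepsilon\|^2=\frac{2(\Lambda(n,\varepsilon_0)-\Lambda(n,0))}{p\,\varepsilon_0},\qquad \bar E\|M_\varepsilon-m_\varepsilon m_\varepsilon^T\|_F^2\le\frac1{p\,\varepsilon_0}.$$

Hence

$$\lim_{\varepsilon_0\downarrow0}\lim_n\bar E\lambda_1(M_\varepsilon)=\lim_{\varepsilon_0\downarrow0}\lim_n\bar E\|m_\varepsilon\|^2=\mathcal A. \tag{19}$$

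Any estimator satisfies

$$\max_{|k|<D}|\langle\hat h,C_kh\rangle|\le\|m_\varepsilon\|+\Big(\sum_{|k|<D}\langle\hat h,C_k(h-m_\varepsilon)\rangle^2\Big)^{1/2}.$$

The last term has mean square at most $2D(p\varepsilon_0)^{-1/2}$. This proves $\limsup A_n\le\mathcal A$ for both criteria in the theorem.

**Step 3: removing the side information.** The convex function $\Phi(\cdot,0)$ is differentiable outside a countable set. Assume that it is differentiable at $\alpha$. We show that $M_\varepsilon$ is close to $M_0$.

The increment $\Delta(n,\varepsilon)=\Lambda(n+1,\varepsilon)-\Lambda(n,\varepsilon)$ is the expected divergence of $\operatorname{Law}(x_{n+1}|X,y)$ from $N(0,I)$. For fixed $p$, it is nondecreasing in $n$, by convexity of KL and exchangeability. Also $0\le\Lambda(n,\varepsilon)-\Lambda(n,0)\le\varepsilon p/2$.

For $\ell=\lfloor\delta p\rfloor$ and $\varepsilon\le\varepsilon_0$, the conditional mutual information therefore satisfies

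$$I(y;x_{n+1}|X)=\Delta(n,\varepsilon)-\Delta(n,0)\le\frac{\Lambda(n+\ell,0)-2\Lambda(n,0)+\Lambda(n-\ell,0)+\varepsilon_0p/2}\ell.$$

Let $n\to\infty$, then $\varepsilon_0\downarrow0$, then $\delta\downarrow0$. By (17) and differentiability,

$$\lim_{\varepsilon_0\downarrow0}\limsup_n\sup_{\varepsilon\le\varepsilon_0}I(y;x_{n+1}|X)=0. \tag{20}$$

Let $\mu$ and $\mu'$ be the laws of $x_{n+1}$ given $(X,y)$ and given $X$, respectively. Their second-moment matrices differ by $\theta\Xi$, where

$$\Xi=\sum_ds_dC_d(M_\varepsilon-M_0)C_d^T.$$

Under either law, $\langle u,x_{n+1}\rangle$ has fourth moment at most $3(1+\theta)^2$ for every unit vector $u$. The Cauchy–Schwarz and Pinsker inequalities give

$$\theta\|\Xi\|_{\rm op}\le\sqrt6\,(1+\theta)\big(2\,\mathrm{KL}(\mu\|\mu')\big)^{1/4}.$$

The nuclear norm of $\Xi$ is at most 2, so $E\|\Xi\|_F^2\le2E\|\Xi\|_{\rm op}\le C\,I(y;x_{n+1}|X)^{1/4}$.

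In the unitary Fourier basis, $\Xi_{jl}=\tilde s(\omega_j-\omega_l)(M_\varepsilon-M_0)_{jl}$. The entries of $M_\varepsilon-M_0$ in that basis have modulus at most $2\max_jf_j/p$. For any $\zeta>0$, it follows that

$$\|M_\varepsilon-M_0\|_F^2\le\zeta^{-2}\|\Xi\|_F^2+\frac Cp\,\#\{j:|\tilde s(\omega_j)|<\zeta\}.$$

The trigonometric polynomial $\tilde s$ has finitely many zeros in a period. So the last term vanishes as $n\to\infty$ and then $\zeta\downarrow0$. Together with (20), this yields

$$\lim_{\varepsilon_0\downarrow0}\limsup_n\bar E\|M_\varepsilon-M_0\|_F^2=0.$$

By (3) and (19), $A_n\to\mathcal A$. The criterion with a maximum over $k$ is at least as large, and obeys the same upper bound. This proves (a).

**Step 4: the threshold.** By (9), $K(T(q))$ is convex in $\theta$, and hence so is $c_*$. With (16), this shows that $c_*$ increases continuously and strictly from $0$ to $\infty$. So $\theta_{\rm opt}$ is well defined.

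If $c>c_*(\theta)$, the only maximizer of (5) is $q=0$, and $A_n\to0$. If $c<c_*(\theta)$, choose a non-exceptional $c'\in(c,c_*(\theta))$, and discard samples to reach aspect ratio $c'$. The maximum in (5) is then positive, so (13) forces $\int fq>0$ at a maximizer. Part (a) gives $\liminf A_n>0$. ∎

### A.3. Proof of Theorem 4.2

We use the following consequence of [17, Corollary 2.3].

> Let $H=H_0+\sum_ig_iH_i$ be a symmetric $r\times r$ matrix, with independent standard Gaussians $g_i$. Let $H_{\rm free}=H_0\otimes1+\sum_iH_i\otimes\mathsf s_i$, with free standard semicircular elements $\mathsf s_i$. Put $\sigma^2=\|\sum_iH_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $H$. With probability at least $1-e^{-t^2}$,
> $$|\lambda_{\min}(H)-\lambda_{\min}(H_{\rm free})|\le C\sqrt{v\sigma}\,(\log r)^{3/4}+Cvt.$$

Unmarked matrix norms in this subsection are operator norms.

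**Step 1: linearization.** Fix $(g,b)$, and condition on the amplitudes and shifts. Define the $p\times nD$ block matrices

$$N=n^{-1/2}F^{1/2}\big[\sqrt{b_d}\,C_d^TZ\big]_d,\qquad P=n^{-1/2}F^{1/2}\big[\sqrt{b_d}\,C_d^T\Theta\big]_d.$$

Let a bar denote multiplication by $(I+F)^{-1/2}$ on the left and by $(I+B)^{-1/2}\otimes I_n$ on the right. Then $S_{g,b}=(\bar N+\bar P)(\bar N+\bar P)^T$.

Let $\mathcal N=\begin{pmatrix}0&N\\N^T&0\end{pmatrix}$, define $\mathcal P$ likewise, and put $\eta(V)=E[\mathcal NV\mathcal N]$. Direct computation gives $\eta(I)=\operatorname{diag}(F,B\otimes I_n)$. Set

$$H=I+\eta(I)-\mathcal N-\mathcal P.$$

Since $I\preceq I+\eta(I)\preceq CI$, we can read the statistic from $H$ through the identity

$$\lambda_{\min}\big((I+\eta(I))^{-1/2}H(I+\eta(I))^{-1/2}\big)=1-\|\bar N+\bar P\|. \tag{21}$$

We have $\|\mathcal N\|_F^2\le2\|F\|\,\|Z\|_F^2/n$, so $v^2=O(1/n)$, while $\sigma=O(1)$. Hence $\lambda_{\min}(H)=\lambda_{\min}(H_{\rm free})+o_P(1)$.

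Write $\mathcal N=\sum_ig_iH_i$. Realize $\mathsf s_i=\ell_i+\ell_i^*$ by creation operators on the full Fock space, which has vacuum vector $\Omega$ and satisfies $\ell_i^*\ell_j=\delta_{ij}$. The operator $L=\sum_iH_i\otimes\ell_i$ obeys $L^*(V\otimes1)L=\eta(V)\otimes1$. Therefore

$$H_{\rm free}=(1-L)^*(1-L)-\mathcal P\otimes1. \tag{22}$$

When $P=0$ this is positive semidefinite. By (21), every fixed pair $(g,b)$ satisfies

$$\|\bar N\|\le1+o_P(1). \tag{23}$$

**Step 2: an outlier.** Now take $(g,b)=(f/\sqrt{c\Gamma},s)$. We first show that

$$\limsup_n\|\eta^j(I)\|\le C\quad\text{for all }j,\text{ with }C\text{ independent of }j. \tag{24}$$

For a circulant $V$ and a $D\times D$ matrix $Q$, the map $\eta$ sends $\operatorname{diag}(V,Q\otimes I_n)$ to

$$\operatorname{diag}\Big(F\sum_{d,e}\sqrt{s_ds_e}\,Q_{de}C_{e-d},\ \ \big[\sqrt{s_ds_e}\operatorname{tr}(FVC_{d-e})/n\big]_{d,e}\otimes I_n\Big). \tag{25}$$

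Equip the circulant matrices with the inner product $(V,V')=\operatorname{tr}(V^TV')/p$. On the first block, $\eta^2$ acts as

$$V\mapsto\frac pn\sum_kw_k\,(FC_k,V)\,FC_k.$$

The norm of this map is $\frac pn\lambda_1\big([\sqrt{w_kw_l}\,(FC_k,FC_l)]\big)$, which tends to $c\Gamma/(c\Gamma)=1$. The first blocks of $I$ and $\eta(I)$ are $I$ and $F$. So the first block of $\eta^j(I)$ has normalized Frobenius norm at most $\max(1,\|g\|_\infty)+o(1)$. By (25), this bounds the operator norm of the second block of $\eta^{j+1}(I)$, and then that of the first block of $\eta^{j+2}(I)$. This proves (24).

For any pair $(g,b)$, with $b$ extended by zero,

$$PP^T=\sum_{|k|<D}\beta_k\,F^{1/2}C_khh^TC_k^TF^{1/2},\qquad\beta_k=\frac1n\sum_ia_i^2\,b_{d_i-k}. \tag{26}$$

For the present pair, $\beta_k\to\theta w_k$ in probability, and

$$h^TC_k^TFC_lh=\operatorname{tr}(RFC_{l-k})/p\to\widehat{(f^2)}_{k-l}/\sqrt{c\Gamma}.$$

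Hence $\|P\|^2\to\theta\Gamma/\sqrt{c\Gamma}=\theta/\theta_{\rm FS}>1$.

For a unit vector $u$ we have $\|\eta(uu^T)\|\le v^2$. Since $\mathcal P$ has bounded rank and norm, $\|\eta^j(\mathcal P)\|=O_P(1/n)$ for each fixed $j\ge1$.

Let $\chi_0=v_1(\mathcal P)\otimes\Omega$. For a fixed integer $m$, use the test vector

$$\chi=\sum_{j=0}^m(1-j/m)L^j\chi_0,\qquad\text{so that}\qquad(1-L)\chi=\chi_0-\frac1m\sum_{j=1}^mL^j\chi_0.$$

The vectors $L^j\chi_0$ lie in mutually orthogonal levels of the Fock space, and $\mathcal P\otimes1$ preserves each level. Furthermore,

$$\|L^j\chi_0\|^2\le\|\eta^j(I)\|,\qquad|\langle L^j\chi_0,(\mathcal P\otimes1)L^j\chi_0\rangle|\le\|\eta^j(\mathcal P)\|.$$

Equations (22) and (24) now give

$$\langle\chi,H_{\rm free}\chi\rangle\le1+C/m-\|P\|+o_P(1),\qquad\|\chi\|^2\le Cm.$$

For $m$ large, $\lambda_{\min}(H_{\rm free})$ is thus below a negative constant with probability tending to one. By (21), $\lambda_1(S_{g,b})\ge1+\delta_1$ with probability tending to one, for some $\delta_1>0$.

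**Step 3: the eigenvector and adaptation.** For any pair $(g,b)$, let $u=v_1(S_{g,b})$. From (26), $B\succeq0$ and $\|G^{1/2}u\|\le1$, we get

$$\sqrt{\lambda_1(S_{g,b})}-\|\bar N\|\le\|\bar P^Tu\|\le\Big(\frac1n\sum_ia_i^2\Big)^{1/2}\max_{|k|<D}|\langle h^{\rm FS},C_kh\rangle|. \tag{27}$$

Together with (23), this proves (a) for the tuned pair.

If $m_n$ grows slowly enough, (23) holds simultaneously for the first $m_n$ pairs of the dense sequence. This choice involves only the noise, so it does not depend on $f$, $s$ or $\theta$. The matrix (4) is continuous in $(g,b)$, uniformly in $n$ on the event $\|S\|\le C$, whose probability tends to one. Some fixed pair in the sequence therefore has statistic at least $1+\delta_1/2$ with probability tending to one. The selected pair does at least as well, and (27) applies to it.

Both versions commute with all-pass filters, so these probabilities do not depend on $h\in\mathcal H$. This proves (a).

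**Step 4: low-degree polynomials.** Let $\Theta'$ be an independent copy of $\Theta$, with signal $h'$. The Hermite expansion for additive Gaussian noise [13] gives

$$\sup_{\deg\pi\le m}\frac{(E_1\pi)^2}{E_0\pi^2}=\sum_{j\le m}\frac{E\langle\Theta,\Theta'\rangle^j}{j!}. \tag{28}$$

It suffices to bound this for $m\le\delta n$, and to apply the bound to $\pi-E_0\pi$.

Put $\rho_k=\langle h,C_kh'\rangle$ and $\Upsilon=\sum_kw_k\rho_k^2$. Given $h$ and $h'$, the moment generating function of $\langle\Theta,\Theta'\rangle$ is $\Pi(u)^n$, where

$$\Pi(u)=\sum_kw_k(1-u^2\theta^2\rho_k^2)^{-1/2}.$$

Its power series has nonnegative coefficients. The conditional version of the sum in (28) is therefore at most $u^{-m}\Pi(u)^n$, for any $u\in(0,1]$ at which the series converges.

We can write $\rho_k=p^{-1}\sum_jf_je^{\mathrm i(\varphi_j-k\omega_j)}$, with random phases $\varphi_j$ as in Section 3. A uniform phase satisfies $Ee^{x\cos\varphi}\le e^{x^2/4}$. At the frequencies $0$ and $\pi$ we use $\cosh x\le e^{x^2/2}$. For $z\in\mathbb R^{2D-1}$, these bounds give

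$$E\exp\Big(\sum_k\sqrt{w_k}z_k\rho_k\Big)\le\exp\Big(\frac1{2p^2}\sum_jf_j^2\Big|\sum_k\sqrt{w_k}z_ke^{-\mathrm ik\omega_j}\Big|^2\Big)\le\exp\frac{(\Gamma+o(1))\|z\|^2}{2p}.$$

Choose $\beta\in(\theta^2/c,1/\Gamma)$. Averaging over $z\sim N(0,\beta pI)$ yields $Ee^{\beta p\Upsilon/2}\le C$.

For a small fixed $\varepsilon$ and large $n$, the event $\Upsilon\le\varepsilon$ implies $\Pi(1)^n\le e^{\beta p\Upsilon/2}$. So this event contributes at most $C$ to (28). Its complement has probability at most $Ce^{-\beta p\varepsilon/2}$. Since $|\rho_k|\le1$, the complement contributes at most

$$Ce^{-\beta p\varepsilon/2}\,u^{-\delta n}(1-u^2\theta^2)^{-n/2}.$$

This tends to zero if we choose first $u$, and then $\delta$, small enough. ∎

### A.4. Proof of Theorem 4.3

We keep the notation $t$, $u_d$ and $\Sigma$ of Appendix A.1.

**Part (a).** The first inequality follows from (16). Taking $q\equiv1$ in (14) shows that $\Gamma$ is at least the sum of the squared eigenvalues of $[\sqrt{s_ds_e}\,\widehat f_{d-e}]$. Hence $\Gamma\ge\gamma^2$. Since $f>0$ on an interval, $T(1)$ is positive definite. The number of nonzero eigenvalues thus equals the number of atoms of $s$, which gives strictness.

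**Part (b), small aspect ratio.** Let $\mathcal R$ be the density of $\sum_ds_dN(0,I+u_du_d^T)$ with respect to $N(0,I)$. Since $\mathcal R\ge(1+t)^{-1/2}$, Taylor's theorem gives

$$\mathcal R\log\mathcal R\le\mathcal R-1+\tfrac12\sqrt{1+t}\,(\mathcal R-1)^2.$$

For $t<1$, Gaussian integration under $N(0,I)$ gives

$$E(\mathcal R-1)^2=\sum_{d,e}s_ds_e\big[(1-\langle u_d,u_e\rangle^2)^{-1/2}-1\big]\le\frac{\operatorname{tr}\Sigma^2}{2(1-t^2)}.$$

For $t\le1/3$ we have $\sqrt{1+t}/(1-t^2)\le(1+t/2)(1+3t/8)\le1+t$. So (14) yields

$$K(T(q))\le\tfrac14(1+t)\,\theta^2\Gamma\|q\|_2^2\qquad(t\le1/3). \tag{29}$$

Suppose $cD\le1/9$ and $\theta=\theta_{\rm FS}$. By (15), $\theta^2\kappa\le1/9$, so $t\le\|q\|_2/3\le1/3$. Using $\|q\|_2^3\le\int q^3$ and (12), we obtain

$$K(T(q))\le c\Big(\frac{\|q\|_2^2}4+\frac{\|q\|_2^3}{12}\Big)\le c\int\iota(q).$$

Together with (16), this gives $c_*(\theta_{\rm FS})=c$.

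**Part (b), two equally likely shifts.** We prove $K(T(q))\le\frac14\operatorname{tr}\Sigma^2$ for all $q$ and $\theta$. By (12), (14) and (16), this implies $c_*(\theta)=\theta^2\Gamma$.

In suitable orthonormal coordinates, the two vectors $u_d$ are $(\sqrt{x_1},\pm\sqrt{x_2})$, and $\Sigma=\operatorname{diag}(x_1,x_2)$. Put $r_i=x_i/(1+x_i)$. After standardizing the coordinates, the two mixture components have correlations $\pm\sqrt{r_1r_2}$. By Mehler's formula, the density of the mixture with respect to $N(0,I+\Sigma)$ has second moment $(1-r_1^2r_2^2)^{-1}$. The last term of (10) is therefore at most

$$-\log(1-r_1^2r_2^2)\le-\tfrac12\sum_i\log(1-r_i^4).$$

It remains to check that $x-\log(1+x)-\log(1-r^4)\le x^2/2$ when $r=x/(1+x)$. Both sides vanish at zero, and comparing derivatives reduces the claim to $4r(1-r)^3\le1-r^4$. This holds because $4r(1-r)\le1$ and $(1-r)^2\le1-r^4$.

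**Part (c).** For a constant function $q\equiv x\in(0,1)$, inequalities (12) and (13) give

$$c_*(\theta)\ge\frac{\theta x-\log(1+\theta x)-2\log D}{-x-\log(1-x)}.$$

Taking $x=1/2$ shows that $\theta_{\rm opt}=O(\log D)$ for fixed $c$. On the other hand, (15) gives $\theta_{\rm FS}\ge\sqrt{cD}/\|f\|_\infty$. This proves the first claim.

For $f\equiv1$ we have $\Gamma=1/D$. Taking $x=(D-1)/\theta$ gives

$$\liminf_{\theta\to\infty}\frac{c_*(\theta)}{\theta^2}\ge\frac{2(D-1-3\log D)}{(D-1)^2}.$$

The right side exceeds $1/D$ when $D^2-1>6D\log D$, which holds for all $D\ge18$. So $c_*(\theta_{\rm FS})>c$ for large $c$.

**Part (d).** Since $\theta>\theta_{\rm opt}$, a maximizer of (5) satisfies $K(T(q))>c\int\iota(q)\ge c\|q\|_2^2/4$. Either $t>1/3$, or (29) gives $1+t>c/(\theta^2\Gamma)=\theta_{\rm FS}^2/\theta^2$. As $\mathcal A\ge t/\theta$, the stated bound follows. Below $\theta_{\rm opt}$ we have $\mathcal A=0$, which gives the jump. ∎

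### A.5. Derivation of (8)

The spectrum of the pulse is $f=W|\tilde u|^2$, where $\tilde u$ is the characteristic function of the uniform law on $W$ consecutive integers. The upper bounds follow from $f\le W$ and (15).

Testing (7) on the unit vector $(\sqrt{w_k})_k$ gives

$$\Gamma\ge W^2\int|\tilde s\tilde u|^4=W^2\Pr(\tau=0),$$

where $\tau$ is the integer-valued variable with characteristic function $|\tilde s\tilde u|^4$. Its variance is $(D^2+W^2-2)/3$. Zero is a mode of $\tau$, because the characteristic function is nonnegative.

Adding an independent uniform variable on $[-\frac12,\frac12]$ produces a density bounded by $\Pr(\tau=0)$. A density bounded by $M$ has variance at least $1/(12M^2)$. Hence

$$\Pr(\tau=0)^{-2}\le12\operatorname{Var}\tau+1\le4(D^2+W^2).\qquad∎$$
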